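# Riesz Representers beyond the RKHS: Minimax Rates, a Gap with Regression, and the Weighted Effective Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel ridge Riesz representers (KRRR) estimate the balancing weights used in causal inference. Singh (2021) proves that they converge at the kernel regression rate $n^{-bc/(bc+1)}$, where $b$ measures spectral decay and $c\in[1,2]$ measures smoothness, with an extra logarithm at $c=1$. For weights outside the reproducing kernel Hilbert space, i.e. $c<1$, three questions remain: (i) whether the regression rate survives, (ii) what the optimal rate is, and (iii) whether KRRR attains it.

I prove that for $c\in(0,1]$ the minimax rate over bounded kernels is $n^{-bc/(b+c)}$, and that KRRR attains it. This is polynomially slower than regression for every $c<1$. The gap occurs even when the counterfactual effective dimension is bounded, because the difficulty is governed by an effective dimension weighted by the squared representer. I also find the minimax exponents for Sobolev kernels, for the average treatment effect without strict overlap, and under any moment restriction on the weights. For rough weights with light tails, every estimator with the closed form of KRRR can be polynomially suboptimal. Tapering the kernel where leverage is high restores optimality up to logarithms.

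## 1 Introduction

Confidence intervals for causal parameters are built from balancing weights, which are evaluations of a function $\alpha_0$ called the Riesz representer. Singh (2021) shows that the classical kernel balancing weights extend to an estimator of this function, KRRR, whose generalization error matches that of kernel ridge regression. That paper borrows its lower bound from regression, and closes by asking for lower bounds for Riesz representers themselves.

The match with regression is proved for smoothness $c\geq1$. The target is a minimizer of $\|\alpha-\alpha_0\|_2$ over the reproducing kernel Hilbert space (RKHS) $H$. When $H$ is dense in $L_2$, as for Gaussian and Matérn kernels, this minimizer exists only if $\alpha_0\in H$. For these kernels, mis-specification therefore means $c<1$. Kernel ridge regression keeps its rate on a range of such values, and one might expect the same of KRRR.

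My main contribution is to show that no estimator of the Riesz representer does so in general, and to find the rate that takes its place. Over bounded kernels, the exponent changes from $bc/(bc+1)$ to $bc/(b+c)$ exactly at $c=1$. For a given kernel, the loss depends on how much faster the spectrum decays under the data distribution than under the worst distribution. The average treatment effect (ATE) has an exponent of its own.

A secondary contribution concerns rough weights with light tails. There the optimal ridge penalty is far below $1/n$, and KRRR can fail. I multiply the kernel by a data dependent taper that caps leverage, which gives a nearly minimax estimator in every regime considered here.

The reason for the gap is that the noise in estimating a weight is proportional to the weight. Functions in $H$ are bounded, so for $c\geq1$ this only affects constants. For $c<1$, large weights can sit on a rare subpopulation that carries most of the effective dimension.

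Section 2 reviews related work. Section 3 states the assumptions and previews the results. Section 4 defines the estimators. Section 5 gives the upper and lower bounds. Section 6 lays out the argument, and Section 7 concludes. The appendices contain the proofs.

## 2 Related work

The closest work is Singh (2021), from which I take the estimator, the framework, and the bound on the counterfactual effective dimension. Chernozhukov et al. (2020) give oracle inequalities for Riesz representers over uniformly bounded function classes, with an additive approximation error. Hirshberg and Wager (2021) note that under strict overlap, inverse propensity weights can be estimated at the same rate as the propensity score. Mou et al. (2023) and Ma et al. (2023) prove RKHS lower bounds under weak overlap, for the causal parameter and for the regression respectively. My target is the weight function.

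Density ratios are Riesz representers. Zellinger et al. (2023) study adaptive estimation in an RKHS under correct specification. Xu et al. (2025) obtain regression rates, up to logarithms, for locally Hölder ratios with sub-exponential tails. Liu et al. (2026) give upper bounds for kernel estimators of unbounded ratios with polynomial moments. I am not aware of an earlier polynomial separation between Riesz representers and regressions that obey the same source and spectral conditions.

For mis-specified regression, see Fischer and Steinwart (2020) and Zhang et al. (2024). The latter handle unbounded regression functions by embedding the source space into $L_q$, and my Lemma 1 is a weak type version of their embedding. Jun et al. (2019) use truncation to obtain optimal rates for rough regressions with bounded outcomes.

The taper combines ridge leverage scores (Alaoui and Mahoney, 2015) with the idea of removing or down-weighting a small set to cap leverage (Dunagan and Vempala, 2004; Cohen et al., 2015). The lower bound uses Assouad's method (see Tsybakov, 2009). To construct its hypotheses I use piecewise polynomial approximation in the manner of Birman and Solomyak (1967), and the classical determinant maximization behind Fekete points.

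## 3 Key assumptions and main results

### 3.1 Warm up: A rare cluster

I begin with a heuristic. Suppose a cell has a known target mass and an unknown probability $p$, so that its weight $A$ is the ratio of the two. From $n$ observations, $p$ is learned with relative variance $1/(np)$. The cell therefore adds about $A^2/n$ to the mean square error. In regression it would add about $1/n$.

Now group $N$ cells into a cluster of probability $\epsilon$. If the kernel separates the cells, it has $N$ eigenvalues near $\epsilon/N$, so spectral decay allows $\epsilon=N^{1-b}$. Raising all of the weights to a common height takes one smooth bump, and smoothness allows $A^2=\epsilon^{c-1}$. Smoothness also allows fluctuations across cells with mean square $N^{-bc}$. These cannot be recovered when $N^{-bc}\approx A^2N/n$, which gives $N=n^{1/(b+c)}$ and error $n^{-bc/(b+c)}$.

### 3.2 Riesz representers without strict overlap

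Let $W_1,\dots,W_n$ be independent copies of $W\sim\mathbb P$. The causal parameter is $\mathbb E\{m(W,\gamma_0)\}$, where $\gamma_0$ is a regression and $m(w,\cdot)$ is a known linear formula.

**Assumption 1 (Weighted mean square continuity).** There is $\alpha_0\in L_2$ such that, for all bounded measurable $f$,
$$\mathbb E\{m(W,f)\}=\mathbb E(\alpha_0f),\qquad \mathbb E\{m(W,f)^2\}\leq\bar M\,\mathbb E\{(1+\alpha_0^2)f^2\}.$$

This is weaker than the mean square continuity in Singh (2021), namely $\mathbb E\{m(W,f)^2\}\leq\bar M\|f\|_2^2$.

**Example 1 (Average over a known target).** Let $m(w,f)=\int f\,\mathrm dQ$ for a known finite measure $Q$. Then $\alpha_0=\mathrm dQ/\mathrm d\mathbb P$. Unweighted mean square continuity holds with $\bar M=\|\alpha_0\|_2^2$, even if $\alpha_0$ is unbounded.

**Example 2 (ATE).** Let $W=(D,X)$ and $m(w,f)=f(1,x)-f(0,x)$. Then $\alpha_0=D/\pi_0-(1-D)/(1-\pi_0)$, where $\pi_0(X)=\mathbb E(D|X)$. Since $\mathbb E\{m(W,f)^2\}\leq2\mathbb E(|\alpha_0|f^2)$, Assumption 1 holds with $\bar M=1$ whenever $\alpha_0\in L_2$.

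### 3.3 RKHS notation and key assumptions

Let $k$ be a kernel with RKHS $H$ and feature map $\phi$. For a probability measure $\mu$, write $T_\mu=\int\phi\otimes\phi\,\mathrm d\mu$. Its eigenvalues are $\eta_j(\mu)$ and its effective dimension is $\mathcal N_\mu(\lambda)=\mathrm{Tr}\{(T_\mu+\lambda)^{-1}T_\mu\}$. I drop $\mu$ when $\mu=\mathbb P$. Let $(\varphi_j)$ be the $L_2$ orthonormal eigenfunctions with $\eta_j>0$. For $f=\sum_jf_j\varphi_j$, set $\|f\|_{H^c}^2=\sum_jf_j^2\eta_j^{-c}$.

**Assumption 2 (Regularity).** $H$ is separable, $\phi$ is measurable, and $k(w,w)\leq\kappa$. For bounded measurable $f$, the function $m(\cdot,f)$ is measurable and $|m(w,f)|\leq\bar C\sup|f|$.

For ordinary KRRR, I use the last condition only to bound the counterfactual kernel, which Singh (2021) assumes directly.

**Assumption 3 (Smoothness and tails).** $\|\alpha_0\|_{H^c}\leq R$ and $\|\alpha_0\|_q\leq R$, where $c\in(0,1]$ and $q\in[2,\infty]$.

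**Assumption 4 (Spectral decay).** (i) $\eta_j\leq\bar Bj^{-b}$, where $b\in(1,\infty)$. (ii) $\mathcal N_\mu(\lambda)\leq\bar B\lambda^{-1/b_0}$ for all $\lambda>0$ and all probability measures $\mu$, where $b_0\in[1,b]$.

The values $q=2$ and $b_0=1$ add no restriction beyond the size of the constants. Larger values describe lighter tails and smoother kernels. For the Sobolev space $\mathbb H_2^s([0,1]^p)$, one may take $b_0=2s/p$. Thus $b_0$ reflects the ambient dimension, while $b$ reflects the effective dimension of the data.

Let $\mathcal P_0$ be the class of triples $(k,m,\mathbb P)$ satisfying Assumptions 1 to 4. Let $\mathcal P_1\subset\mathcal P_0$ be the subclass in which $m$ is the ATE and $k(w,w')=1_{d=d'}k_{\mathcal X}(x,x')$, the product form used by Singh (2021). I index the two classes by $\iota\in\{0,1\}$.

The generalization error is $\mathcal R(\hat\alpha)=\|\hat\alpha-\alpha_0\|_2^2$. In upper bounds, $\lesssim$ hides factors that depend only on the constants in the assumptions. In lower bounds, they may also depend on the fixed kernel.

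### 3.4 Preview of main results

**Theorem 1 (Main theoretical result).** Take $q=2$ and $b_0=1$, and let the constants in the assumptions be sufficiently large. For all $b>1$ and $c\in(0,1]$, the minimax generalization error over $\mathcal P_0$ is of exact order
$$n^{-bc/(b+c)}.$$
KRRR attains it with $\lambda=n^{-b/(b+c)}$. The lower bound holds for a Gaussian kernel, under unweighted mean square continuity, with a bounded counterfactual effective dimension.

This is a special case of Theorems 2 and 3. At $c=1$, it removes the logarithm in Singh (2021).

## 4 Tapered kernel ridge Riesz representers

### 4.1 General loss function

A taper is a measurable function $g$ with values in $(0,1]$. Write $\phi_g=g^{1/2}\phi$, and define counterfactual features by $\langle f,\phi^{(m)}_g(w)\rangle_H=m(w,g^{1/2}f)$. Let $T_g=\mathbb E(\phi_g\otimes\phi_g)$, with empirical analogue $\hat T_g$. The leverage of $w$ is
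$$\ell_g(w)=\langle\phi_g(w),(T_g+\lambda)^{-1}\phi_g(w)\rangle_H.$$

**Definition 1 (Tapered KRRR).** Set $\tilde\alpha_g=g^{1/2}\hat f$, where
$$\hat f=\arg\min_{f\in H}\ \mathbb E_n\{gf^2-2m(W,g^{1/2}f)\}+\lambda\|f\|_H^2=(\hat T_g+\lambda)^{-1}\mathbb E_n\phi_g^{(m)}.$$

This is KRRR with the kernel $g^{1/2}(w)k(w,w')g^{1/2}(w')$, so the closed form of Singh (2021) applies. The choice $g\equiv1$ gives ordinary KRRR, denoted $\tilde\alpha$.

### 4.2 Choosing the taper

The taper starts out small, and is doubled wherever the estimated leverage permits.

**Definition 2 (Data dependent taper).** Let $J=\lceil\log_2(\kappa/\lambda)\rceil$, $n'=\lfloor n/(2J)\rfloor$, and $L=n'/\{10(2b+3)\ln n\}$.

1. Set $g_0\equiv\lambda/\kappa$.
2. For $j=0,\dots,J-1$, compute $\hat T_{g_j}$ from $n'$ unused observations, and let $\hat\ell_j=\langle\phi_{g_j},(\hat T_{g_j}+\lambda)^{-1}\phi_{g_j}\rangle_H$. Set $g_{j+1}=\min(1,2g_j)$ where $\hat\ell_j\leq L/3$, and $g_{j+1}=g_j$ elsewhere.
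3. Compute $\tilde\alpha_{g_J}$ from the remaining observations.

## 5 Minimax generalization error with mis-specification

### 5.1 Main result

Define the tail exponent $\zeta=\min(2/q,1-c)$, and let
$$\nu_\iota(u)=\min\left\{\frac{1-\iota\zeta u/2}{b},\ \frac{1-u}{b_0}\right\},\qquad \Gamma_\iota=\max_{0\leq u\leq c/(1-\zeta)}\{c+\zeta u+\nu_\iota(u)\}.\tag{1}$$
In the terms of Section 3.1, a cluster of probability $\lambda^u$ can have squared weights $\lambda^{-\zeta u}$ and $\lambda^{-\nu_\iota(u)}$ cells. The maximum selects the hardest cluster.

**Theorem 2 (Upper bounds).** For $\iota\in\{0,1\}$ and all large $n$, the following hold uniformly over $\mathcal P_\iota$.

1. If $\Gamma_\iota>1$, then KRRR with $\lambda=n^{-1/\Gamma_\iota}$ satisfies $\mathbb E\mathcal R(\tilde\alpha)\lesssim n^{-c/\Gamma_\iota}$.
2. For any $\Gamma_\iota$, tapered KRRR with $\lambda=(n/\ln^3n)^{-1/\Gamma_\iota}$ satisfies $\mathbb E\mathcal R(\tilde\alpha_{g_J})\lesssim n^{-c/\Gamma_\iota}\ln^4n$.

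**Theorem 3 (Lower bounds).** Fix one of the following kernels, used as $k$ when $\iota=0$ and as $k_{\mathcal X}$ when $\iota=1$.

- (a) The Gaussian kernel $\exp(-\|x-x'\|^2)$ on square summable sequences, with $b_0=1$.
- (b) A kernel whose RKHS is $\mathbb H_2^s([0,1]^p)$, with $s>p/2$ and $b_0=2s/p$.
- (c) When $\iota=0$ and $q=2$: any continuous, strictly positive definite kernel on a compact metric space for which Assumption 4(ii) holds and is sharp, meaning $\eta_j(\mu)\gtrsim j^{-b_0}$ for some $\mu$.

Fix any admissible $(b,c,q)$, and let $(\bar M,\bar C,R,\bar B)$ be sufficiently large. For every $n$ there is a formula $m$ such that every estimator $\hat\alpha$ satisfies
$$\sup_{\mathbb P:\,(k,m,\mathbb P)\in\mathcal P_\iota}\mathbb P^n\left\{\mathcal R(\hat\alpha)\geq\frac{n^{-c/\Gamma_\iota}}{256}\right\}\geq\frac1{10}.$$
For $\iota=1$, the formula is the ATE. For $\iota=0$, it is an instance of Example 1. In that case the distributions used satisfy unweighted mean square continuity, and their counterfactual effective dimension is bounded uniformly in $n$ and $\lambda$.

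Hence $c/\Gamma_\iota$ is the minimax exponent for all $(b,b_0,c,q)$. In case (a), the construction uses at most $n+1$ coordinates.

### 5.2 Detailed comparisons: Regression and the closed form

Consider a regression with $\|\gamma_0\|_{H^c}\leq R$ and bounded conditional variance, under Assumption 4. Kernel ridge regression has error
$$O_p\{n^{-bc/(bc+1)}+(\ln^2n/n)^c\}.\tag{2}$$
Bounds of this form are known (Zhang et al., 2024), and Appendix B derives this one.

**Corollary 1 (Gap with regression).** Let $q=2$. If $c\leq1-1/b_0$, then $\Gamma_0=\Gamma_1=1$. Otherwise
$$\Gamma_0=1+\frac{1-(1-c)b_0}{b},\qquad\Gamma_1=1+\frac{(1+c)\{1-(1-c)b_0\}}{2b-(1-c)b_0},$$
and KRRR is minimax up to constants. Both rates are polynomially slower than (2) exactly when $b>b_0$ and $1-1/b_0<c<1$.

For example, take $(b_0,b,c)=(1,2,2/3)$. The exponent is $4/7$ for regression, $22/43$ for the ATE, and $1/2$ for general formulas.

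For Sobolev kernels, the bound (2) depends on dimension only through $b$. The minimax rate for Riesz representers also depends on the ambient dimension $p$. There is no gap when $b=b_0$, as for a covariate density bounded away from zero on the cube.

Light tails also close the gap. If $q=\infty$, as for the ATE under strict overlap, then $\Gamma_\iota=c+1/b$. Tapered KRRR therefore attains $n^{-bc/(bc+1)}$, up to logarithms, for every $c\in(0,1]$. Ordinary KRRR does not.

**Proposition 1 (Limit of the closed form).** Let $c<1$. Take the ATE with the linear kernel $k_{\mathcal X}$ on $[0,1]^3$. For any $(b,b_0,q)$, sufficiently large constants, and all large $n$, there is a distribution in $\mathcal P_1$ with $\pi_0\equiv1/2$ and the following property. With probability at least $1/2$, every $\alpha$ in the span of the $2n$ untapered actual and counterfactual features has $\mathcal R(\alpha)\geq n^{-c}/16$.

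Thus, when $\Gamma_\iota<1$, KRRR is polynomially suboptimal over $\mathcal P_\iota$ however its penalty is chosen.

### 5.3 Consequences for semiparametric inference

Debiased machine learning relies on the condition $n\,\|\hat\gamma-\gamma_0\|_2^2\,\mathcal R(\hat\alpha)=o_p(1)$ (Chernozhukov et al., 2018). Theorems 2 and 3 determine which regression rates $n^{-\rho}$ can be paired with a Riesz estimator.

**Corollary 2 (Product rate).** Some estimator satisfies $n^{1-\rho}\mathcal R(\hat\alpha)=o_p(1)$ uniformly over $\mathcal P_\iota$ if and only if $\rho+c/\Gamma_\iota>1$. In the setting of Theorem 1, the benchmark $\|\hat\alpha-\alpha_0\|_2=o_p(n^{-1/4})$ is uniformly attainable if and only if $1/b+1/c<2$.

This limits the product rate argument. It does not rule out inference by other arguments.

## 6 Proof via the weighted effective dimension

The argument has four steps: (i) bound the error by a weighted effective dimension; (ii) bound that quantity on level sets of $\alpha_0$; (iii) show that the taper caps leverage while changing the kernel on a small set; (iv) construct clusters on which these bounds are attained. Proofs appear in Appendix A.

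**Definition 3 (Learning theory quantities).** The approximation error and the weighted effective dimension are
$$\mathcal A_g=\min_{f\in H}\|g^{1/2}f-\alpha_0\|_2^2+\lambda\|f\|_H^2,\qquad\mathcal V_g=\mathbb E\{(1+\alpha_0^2)\ell_g\}.$$
For a measurable set $S$, let $T_S=\mathbb E(1_S\,\phi\otimes\phi)$ and $\mathcal N_S=\mathrm{Tr}\{(T_S+\lambda)^{-1}T_S\}$.

For $g\equiv1$, the actual effective dimension is $\mathbb E(\ell_g)$. The weighted version is much larger when high leverage and large weights coincide.

**Proposition 2 (Nonasymptotic bound).** Suppose Assumptions 1 and 2 hold. Fix $g$ with $\ell_g\leq L\leq n/16$ everywhere. The event
$$\mathcal E=\left\{\tfrac12(T_g+\lambda)\preceq\hat T_g+\lambda\preceq\tfrac32(T_g+\lambda)\right\}$$
fails with probability at most $8(L+1)e^{-n/(10L)}$, and
$$\mathbb E\{1_{\mathcal E}\mathcal R(\tilde\alpha_g)\}\leq4\mathcal A_g+16(\bar M+2)\mathcal V_g/n.$$

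**Lemma 1 (Approximation and tails).** Under Assumptions 2 and 3, $\mathcal A_g\leq3R^2\lambda^c+2\mathbb E(\alpha_0^21_{g<1})$. If $\zeta=0$, then $\|\alpha_0\|_\infty\lesssim1$. If $\zeta>0$, then $\mathbb P(1+|\alpha_0|\geq A)\lesssim A^{-2/\zeta}$ for $A\geq1$.

**Lemma 2 (Main lemma).** For every taper $g$ and set $S$, $\mathbb E(1_S\ell_g)\leq\mathcal N_S$. On $\mathcal P_\iota$, moreover, $\mathcal N_S\lesssim\lambda^{-1/b}$.

Suppose also that $\zeta>0$ and $\lambda<1$. For $A\in\{1,2,4,\dots\}$, let $S_A=\{A\leq1+|\alpha_0|<2A\}$, and define $u_A$ by $A^2=\lambda^{-\zeta u_A}$. Then
$$\mathbb P(S_A)\lesssim\lambda^{u_A},\qquad\mathcal N_{S_A}\lesssim\lambda^{-\nu_\iota(u_A)}.$$

**Lemma 3 (The taper).** In Definition 2, suppose $\lambda<\kappa$ and $1\leq L\leq n'/16$. With probability at least $1-8Jn^{-2b-2}$, we have $\ell_{g_J}\leq L$ everywhere and
$$\mathbb P(S\cap\{g_J<1\})\leq6J\mathcal N_S/L\quad\text{for every measurable }S.$$

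**Definition 4 (Cluster).** Points $x_0,\dots,x_N$ form an $(N,\sigma)$ cluster with constant $C$ if the following hold.

1. Some $\psi\in H$ has $\|\psi\|_H^2\leq C$, $\psi(x_0)=0$, and $\psi(x_i)\in[1/2,1]$ for $i\geq1$.
2. For each $i\geq1$, some $e_i\in H$ has $\|e_i\|_H^2\leq C/\sigma$ and $e_i(x_j)=1_{i=j}$ for $0\leq j\leq N$.
3. For $C<j\leq N$, the $j$th eigenvalue of the kernel matrix of $x_1,\dots,x_N$ is at most $C\sigma(N/j)^{b_0}$.

The cluster is *flat* if $\psi(x_i)=1$ for $i\geq1$, and some $\psi_0\in H$ has $\|\psi_0\|_H^2\leq C$ and $\psi_0(x_i)=1_{i=0}$.

**Lemma 4 (Clusters exist).** Kernels (a) and (b) of Theorem 3 satisfy Assumption 4(ii), and have flat $(N,\sigma)$ clusters for all $N\geq1$ and $0<\sigma\leq N^{1-b_0}$. Kernels of type (c) have $(N,N^{1-b_0})$ clusters for all $N\geq1$. The constant depends only on the kernel.

## 7 Discussion

In the worst case, the agreement between Riesz representers and regressions ends at the boundary of the RKHS. Beyond it, the actual and counterfactual effective dimensions no longer determine the rate. What matters is how much of the effective dimension lies where the weights are large.

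Some questions remain. The bounds differ by logarithms when $\Gamma_\iota\leq1$, and the tuning uses $(b,b_0,c,q)$. The least favorable distributions are discrete and change with $n$, so a particular distribution may be easier. Estimating the weighted effective dimension may be a way to adapt to such cases.

## A Deferred proofs from Section 6

### A.1 Nonasymptotic bound

I use the following Bernstein inequality (Tropp, 2015, Theorem 7.7.1, applied to both signs). It extends from matrices to operators by finite rank approximation, as in Minsker (2017). Let $Z_i$ be independent, mean zero, self-adjoint Hilbert-Schmidt operators with $\|Z_i\|\leq L$ and $\sum_i\mathbb EZ_i^2\preceq V$. Put $v=\|V\|$. For $t\geq v^{1/2}+L/3$,
$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|>t\Big)\leq\frac{8\,\mathrm{Tr}V}{v}\exp\Big(-\frac{t^2/2}{v+Lt/3}\Big).$$

*Proof of Proposition 2.* Write $G=(T_g+\lambda)^{-1/2}$.

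1. **The event.** Let $\Sigma=GT_gG$ and $Z_i=G\phi_g(W_i)\otimes G\phi_g(W_i)-\Sigma$. Since $\|G\phi_g\|_H^2=\ell_g\leq L$, we have $\|Z_i\|\leq L$, $\mathbb EZ_i^2\preceq L\Sigma$, and $\mathrm{Tr}\Sigma\leq L$. Also $\Sigma\preceq I$. Raise the top eigenvalue of $\Sigma$ to one and multiply by $nL$ to obtain $V$. Then $v=nL$ and $\mathrm{Tr}V/v\leq L+1$. Taking $t=n/2$ gives the probability bound.

2. **Decomposition.** By Riesz representation, the minimizer in $\mathcal A_g$ is $f_\lambda=(T_g+\lambda)^{-1}\mathbb E\phi_g^{(m)}$. Let $\xi=\phi_g^{(m)}-g^{1/2}f_\lambda\phi_g$, so that $\mathbb E\xi=\lambda f_\lambda$. Then $\hat f-f_\lambda=(\hat T_g+\lambda)^{-1}(\mathbb E_n\xi-\mathbb E\xi)$. On $\mathcal E$,
$$\|g^{1/2}(\hat f-f_\lambda)\|_2^2\leq\|G^{-1}(\hat f-f_\lambda)\|_H^2\leq4\|G(\mathbb E_n\xi-\mathbb E\xi)\|_H^2.$$
Therefore $\mathbb E\{1_{\mathcal E}\mathcal R(\tilde\alpha_g)\}\leq2\mathcal A_g+8\,\mathbb E\|G\xi\|_H^2/n$.

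3. **Counterfactual features.** This step is the argument of Singh (2021), with a weight. For an orthonormal basis $(h_j)$ of $H$, we have $\sum_jg\,(Gh_j)^2=\ell_g$. By Assumption 1,
$$\mathbb E\|G\phi_g^{(m)}\|_H^2=\sum_j\mathbb E\{m(W,g^{1/2}Gh_j)^2\}\leq\bar M\mathcal V_g.$$
For $g\equiv1$, the left side is the counterfactual effective dimension.

4. **Actual features.** Since $gf_\lambda^2\leq2\alpha_0^2+2(g^{1/2}f_\lambda-\alpha_0)^2$, we have $\mathbb E(gf_\lambda^2\ell_g)\leq2\mathcal V_g+2L\mathcal A_g$. Hence
$$\mathbb E\|G\xi\|_H^2\leq(2\bar M+4)\mathcal V_g+4L\mathcal A_g.$$
Substitute this into step 2 and use $L\leq n/16$. ∎

### A.2 Weighted effective dimension

*Proof of Lemma 1.* For $t>0$, let $f_t\in H$ keep the terms of the expansion of $\alpha_0$ with $\eta_j\geq t$. Then
$$\|f_t-\alpha_0\|_2^2\leq R^2t^c,\qquad\|f_t\|_H^2\leq R^2t^{c-1}.$$
Take $t=\lambda$ and write $g^{1/2}f_t-\alpha_0=g^{1/2}(f_t-\alpha_0)-(1-g^{1/2})\alpha_0$ to bound $\mathcal A_g$.

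If $\zeta=0$, then $q=\infty$ or $c=1$, and either implies boundedness. If $\zeta=2/q>0$, use Markov's inequality. If $\zeta=1-c>0$, then for $a>0$ choose $t$ with $\kappa R^2t^{c-1}=a^2/4$. This gives $|f_t|\leq a/2$, so
$$\mathbb P(|\alpha_0|\geq a)\leq4R^2t^c/a^2\lesssim a^{-2/(1-c)}.\qquad∎$$

*Proof of Lemma 2.* For trace class operators $0\preceq U\preceq V$, monotonicity of the inverse and of eigenvalues gives
$$\mathrm{Tr}\{(V+\lambda)^{-1}U\}\leq\mathrm{Tr}\{(U+\lambda)^{-1}U\}\leq\mathrm{Tr}\{(V+\lambda)^{-1}V\}.\tag{3}$$
Take $U=\mathbb E(g1_S\,\phi\otimes\phi)$. The first inequality with $V=T_g$ and the second with $V=T_S$ give $\mathbb E(1_S\ell_g)\leq\mathcal N_S$. For all $\lambda>0$,
$$\mathcal N_S\leq\mathcal N(\lambda)\leq\int_0^\infty\frac{\bar B}{\bar B+\lambda x^b}\,\mathrm dx\lesssim\lambda^{-1/b}.$$

By Lemma 1, $\mathbb P(S_A)\lesssim A^{-2/\zeta}=\lambda^{u_A}$. Apply Assumption 4(ii) to $\mu=\mathbb P(\cdot|S_A)$ to get
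$$\mathcal N_{S_A}=\mathcal N_\mu\{\lambda/\mathbb P(S_A)\}\lesssim\lambda^{-(1-u_A)/b_0}.$$
This settles $\iota=0$.

For $\iota=1$, $T$ is the direct sum of the operators $T^{[d]}=\mathbb E(1_{D=d}\,\phi_{\mathcal X}\otimes\phi_{\mathcal X})$ for $d\in\{0,1\}$. Since $|\alpha_0|\geq1$, any $(d,x)\in S_A$ has $\mathbb P(D=d|X=x)=1/|\alpha_0(d,x)|\leq2/A$. Each block of $T_{S_A}$ is therefore at most $(2/A)(T^{[0]}+T^{[1]})$. By (3),
$$\mathcal N_{S_A}\leq2\sum_d\mathrm{Tr}\{(T^{[0]}+T^{[1]}+A\lambda/2)^{-1}T^{[d]}\}\leq2\mathcal N(A\lambda/2)\lesssim(A\lambda)^{-1/b}.$$
Finally, $A\lambda=\lambda^{1-\zeta u_A/2}$. ∎

*Proof of Lemma 3.* Initially $\ell_{g_0}\leq g_0\kappa/\lambda=1\leq L$. Suppose $\ell_{g_j}\leq L$, and condition on the earlier batches. By Proposition 2, $\mathcal E$ fails for the new batch with probability at most $8(L+1)n^{-2b-3}\leq8n^{-2b-2}$. On $\mathcal E$,
$$\tfrac23\ell_{g_j}\leq\hat\ell_j\leq2\ell_{g_j}.$$
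Because $T_{g_{j+1}}\succeq T_{g_j}$, we have $\ell_{g_{j+1}}\leq(g_{j+1}/g_j)\ell_{g_j}$. Where $\hat\ell_j\leq L/3$, this is at most $2\cdot L/2$. Elsewhere it is at most $\ell_{g_j}\leq L$. Induction and the union bound give the first claim.

If $g_J(w)<1$, then $\hat\ell_j(w)>L/3$ for some $j$, since $2^Jg_0\geq1$. For that $j$, $\ell_{g_j}(w)>L/6$. Hence $1_{g_J<1}\leq(6/L)\sum_{j<J}\ell_{g_j}$. Integrate over $S$ and apply Lemma 2. ∎

### A.3 Clusters

*Proof of Lemma 4.*

**(a) Gaussian kernel.** Assumption 4(ii) holds since $\mathcal N_\mu(\lambda)\leq1/\lambda$. Take orthonormal vectors $v_0,\dots,v_N$. Set $x_0=0$ and $x_i=r_0v_0+r_1v_i$, where $e^{-2r_1^2}=1-\sigma/4$ and $e^{-r_0^2-r_1^2}=1/2$.

Let $\mathbf z_0,\dots,\mathbf z_N$ be the standard basis of $\mathbb R^{N+1}$, and let $\mathbf z=\sum_{i\geq1}\mathbf z_i$. The kernel matrix is
$$K=\tfrac12\mathbf 1\mathbf 1^\top+\tfrac12\mathbf z_0\mathbf z_0^\top+\big(\tfrac12-\tfrac\sigma4\big)\mathbf z\mathbf z^\top+\tfrac\sigma4\sum_{i\geq1}\mathbf z_i\mathbf z_i^\top.$$
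If $K\succeq a\,\mathbf y\mathbf y^\top$, then $\mathbf y$ has an interpolant of squared norm at most $1/a$. This provides $\psi_0$, $\psi$, and $e_i$, with squared norms at most $2$, $4$, and $4/\sigma$. All eigenvalues of the kernel matrix of $x_1,\dots,x_N$, apart from the first, equal $\sigma/4$.

**(b) Sobolev kernel.** Extend $f\in H$ to $\mathbb R^p$ by a bounded linear operator, and split its Fourier transform at frequency $1/h$, where $h\leq1$. By the Cauchy-Schwarz inequality, the high frequency part is $\lesssim h^{s-p/2}\|f\|_H$ uniformly. Likewise, the derivatives of order $l=\lfloor s\rfloor+1$ of the low frequency part are $\lesssim h^{s-p/2-l}\|f\|_H$. By Taylor's theorem, a bounded number of linear constraints on $f$ forces $|f|\lesssim h^{s-p/2}\|f\|_H$ on a given cube of side $h$.

Divide a cube of side $r\leq1$ into $I$ equal subcubes. On a subspace of codimension at most $C_1I$, we then have $f(x)^2\lesssim(r^p/I)^{b_0-1}\|f\|_H^2$ throughout the cube. Taking the trace of $T_\mu$ on this subspace shows that, for every $\mu$ on the cube,
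$$\sum_{j>C_1I}\eta_j(\mu)\lesssim(r^p/I)^{b_0-1}.$$
It follows that $\eta_j(\mu)\lesssim r^{p(b_0-1)}j^{-b_0}$ for $j$ above a constant. With $r=1$, this gives Assumption 4(ii).

Now choose $r\leq1$ with $\sigma=(r^p/N)^{b_0-1}$. Place $x_1,\dots,x_N$ on a grid in $[0,r/2]^p$ with spacing $h\asymp rN^{-1/p}$, and let $x_0=(1,\dots,1)$. The eigenvalue bound for the uniform measure on the grid gives property 3. Let $\psi$ be a fixed smooth function equal to one on $[0,1/2]^p$ and zero at $x_0$, and let $\psi_0=1-\psi$. Let $e_i$ be a smooth bump of radius $h/2$, so that $\|e_i\|_H^2\lesssim h^{p-2s}\asymp1/\sigma$.

**(c) General kernel.** By strict positive definiteness and continuity, every point has a closed neighborhood $U$, with a point $x_0$ and a function $\psi\in H$ such that $\psi(x_0)=0$ and $\psi\in[1/2,1]$ on $U$. Cover the space by $I$ such sets, and put $\rho_N=\sum_{j>IN}\eta_j(\mu)\gtrsim N^{1-b_0}$.

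For at least one $U$ in the cover,
$$\max_{x\in U}\mathrm{dist}\{\phi(x),V\}^2\geq\rho_N\quad\text{for every subspace }V\text{ with }\dim V\leq N.\tag{4}$$
Otherwise, the sum $V$ of the offending subspaces would have dimension at most $IN$ and $\int\mathrm{dist}(\phi,V)^2\,\mathrm d\mu<\rho_N$. This contradicts the variational characterization of eigenvalues.

Choose $x_1,\dots,x_N\in U$ to maximize the determinant of the kernel matrix of $x_0,\dots,x_N$. The maximum is positive, by greedy selection using (4). Each $x_i$ with $i\geq1$ then maximizes over $U$ the distance to the span of the other $N$ features. By (4), the residual of $\phi(x_i)$ from that span has squared norm at least $\rho_N$. Dividing the residual by its squared norm gives $e_i$.

For any probability measure $\mu'$ and any positive eigenvalue $\eta_j(\mu')$, we have $j/2\leq\mathcal N_{\mu'}\{\eta_j(\mu')\}$. Assumption 4(ii) thus gives $\eta_j(\mu')\lesssim j^{-b_0}$. The uniform measure on $x_1,\dots,x_N$ yields property 3. ∎

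## B Deferred proofs from Section 5

Drop the subscript on $\nu$ and $\Gamma$, and write $F(u)=c+\zeta u+\nu(u)$. This function is piecewise linear, with a kink at
$$u_*=\frac{b-b_0}{b-\iota\zeta b_0/2}\in[0,1).$$
Its slope is $\zeta\{1-\iota/(2b)\}$ before $u_*$ and $\zeta-1/b_0$ after. Also $\Gamma\geq F(0)=c+1/b$.

### B.1 Upper bounds

*Proof of Theorem 2.* For both estimators, $\lambda\geq n^{-b}$ and $\|\hat f\|_H\lesssim1/\lambda$, so $\mathcal R\lesssim n^{2b}$ always. Events of probability $O(n^{-2b-1})$ therefore contribute $O(1/n)$, which is negligible since $c/\Gamma<1$.

**KRRR.** Apply Proposition 2 with $g\equiv1$ and $L=\kappa/\lambda=\kappa n^{1/\Gamma}$. As $\Gamma>1$, the failure probability decays faster than any power of $n$. By Lemma 1, it suffices to show $\mathcal V_g\lesssim\lambda^{c-\Gamma}=n\lambda^c$.

If $\zeta=0$, then $\Gamma=c+1/b$ and $\mathcal V_g\lesssim\mathcal N(\lambda)\lesssim\lambda^{-1/b}$, as required.

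Suppose $\zeta>0$. Then $\zeta<1/b_0$, since otherwise $F\leq c+\zeta\leq1$ on $[0,1]$. So $F$ is maximized over $[0,\infty)$ at $u_*$. For $u\in[c/(1-\zeta),1]$ we have $F(u)\leq c+\zeta u+1-u\leq1$, and therefore $F(u_*)=\Gamma$. By Lemma 2,
$$\mathcal V_g\lesssim\sum_AA^2\mathcal N_{S_A}\lesssim\sum_A\lambda^{c-F(u_A)}.$$
The summand is the minimum of an increasing and a decreasing power of $A$, with exponents that do not depend on $n$. The dyadic sum is thus at most a constant times the peak, $\lambda^{c-\Gamma}$.

**Tapered KRRR.** Write $\bar n=n/\ln^3n=\lambda^{-\Gamma}$. Here $J\asymp\ln n$ and $L\asymp n/\ln^2n$, so $J/L\asymp1/\bar n$. Condition on the first $J$ batches and on the event of Lemma 3. Put $g=g_J$ and $h=1_{g<1}+\ell_g/n\leq2$.

At least $n/2$ observations remain. By Proposition 2 and Lemma 1, the conditional risk is $\lesssim\lambda^c+\mathbb E\{(1+\alpha_0^2)h\}$. By Lemmas 2 and 3,
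$$\mathbb E(1_Sh)\lesssim\min\{\mathbb P(S),\mathcal N_S/\bar n\}.$$
If $\zeta=0$, this gives $\mathbb E\{(1+\alpha_0^2)h\}\lesssim\lambda^{-1/b}/\bar n=\lambda^c$. If $\zeta>0$, it gives
$$\mathbb E\{(1+\alpha_0^2)h\}\lesssim\sum_{u_A\leq c/(1-\zeta)}\lambda^{c+\Gamma-F(u_A)}+\sum_{u_A>c/(1-\zeta)}\lambda^{(1-\zeta)u_A}.$$
The first sum has $O(\ln n)$ terms, each at most $\lambda^c$. The second is a geometric series whose terms $A^{2-2/\zeta}$ are below $\lambda^c$. The risk is therefore $\lesssim\lambda^c\ln n\leq n^{-c/\Gamma}\ln^4n$. ∎

### B.2 Lower bounds

By Hölder's inequality, for any distribution and any $f\in H$,
$$\|f\|_{H^c}^2\leq\|f\|_H^{2c}\|f\|_2^{2(1-c)}.\tag{5}$$

*Proof of Theorem 3.*

1. **Parameters.** Let $u$ attain the maximum in (1). Set
$$\lambda=n^{-1/\Gamma},\quad\epsilon=\lambda^u,\quad A=\epsilon^{-\zeta/2},\quad N=\lfloor\lambda^{-\nu(u)}\rfloor,\quad\sigma=\frac{\lambda N}\epsilon,\quad\delta^2=\frac N{4n\epsilon}.$$
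Using $n=\lambda^{-c}A^2\lambda^{-\nu(u)}$, $\zeta\leq1-c$, and the definition of $\nu$,
$$\frac{\lambda^c}8\leq A^2\delta^2\epsilon\leq\frac{\lambda^c}4,\qquad A\epsilon\leq A^2\epsilon^{1-c}\leq1,\qquad A^\iota\lambda\leq N^{-b},\qquad\sigma\leq N^{1-b_0}.\tag{6}$$
Since $u(1-\zeta)\leq c$, we have $A^2\epsilon\geq\lambda^c$, and hence $\delta\leq1/2$.

   In case (c), $u$ ranges over $[0,1]$ and $F$ is nondecreasing up to $u_*$. We may therefore take $u\geq u_*$, which makes $\sigma\asymp N^{1-b_0}$. In every case, Lemma 4 provides an $(N,\sigma)$ cluster with some constant $C$, and it is flat when $\iota=1$.

2. **Hypotheses.** For $\tau\in\{-1,1\}^N$, let
$$p_i=\frac{\epsilon(1+\delta\tau_i)}{8N},\qquad e_\tau=\sum_{i=1}^N\tau_i\psi(x_i)e_i,\qquad f_\tau=\frac{4A}{1-\delta^2}(\psi-\delta e_\tau).$$
Then $f_\tau(x_0)=0$ and $f_\tau(x_i)=4A\psi(x_i)/(1+\delta\tau_i)$.

   For $\iota=0$, let $\mathbb P_\tau$ put mass $p_i$ on $x_i$ and the rest on $x_0$. Take
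$$m(w,f)=\frac{A\epsilon}{2N}\sum_{i=1}^N\psi(x_i)f(x_i).$$
This formula does not depend on $\tau$, and its Riesz representer is $f_\tau$.

   For $\iota=1$, give $X=x_i$ probability $A\epsilon/(2N)$ and propensity $(1+\delta\tau_i)/(4A)\leq3/8$. Give $X=x_0$ the remaining probability and propensity $1/2$. The treated atom $(1,x_i)$ then has mass $p_i$. On the support,
$$\alpha_0(1,\cdot)=2\psi_0+f_\tau,\qquad\alpha_0(0,\cdot)=-2\psi_0-a_1\psi-a_2e_\tau.$$
Here $a_1\pm a_2=\{1-(1\pm\delta)/(4A)\}^{-1}$, so $a_1\leq2$ and $|a_2|\leq\delta/A$.

3. **Smoothness.** For uniform $\tau$, $\mathbb E\|e_\tau\|_H^2\leq CN/\sigma$. Call $\tau$ good if $\|e_\tau\|_H^2\leq50CN/\sigma$. At least $49/50$ of the sign vectors are good. For these, (6) gives
$$\|A\delta e_\tau\|_H^2\lesssim A^2\delta^2\epsilon/\lambda\leq\lambda^{c-1},\qquad\|A\delta e_\tau\|_2^2\leq\lambda^c,$$
where norms refer to the treated arm when $\iota=1$. So $\|A\delta e_\tau\|_{H^c}\lesssim1$ by (5). Similarly $\|A\psi\|_{H^c}^2\lesssim A^2\epsilon^{1-c}\leq1$.

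   On the untreated arm the cluster has mass at most $A\epsilon$, so $a_2e_\tau$ obeys the two displayed bounds as well. The other terms have bounded $H$ norm. Hence $\|\alpha_0\|_{H^c}\lesssim1$.

4. **Remaining assumptions.** We have $|\alpha_0|\leq8A$ on a set of probability at most $\epsilon$, and $|\alpha_0|\leq2$ elsewhere. As $\zeta\leq2/q$, this gives $\|\alpha_0\|_q\lesssim1$. Assumption 1 follows from Examples 1 and 2, and Assumption 2 holds with $\bar C=2$.

   On each arm, $T$ is at most a rank one operator plus $(A^\iota\epsilon/N)\sum_{i\geq1}\phi(x_i)\otimes\phi(x_i)$. The latter has rank at most $N$. For $C<j\leq N$, its $j$th eigenvalue is at most
$$CA^\iota\lambda(N/j)^{b_0}\leq CN^{-b}(N/j)^{b_0}\leq Cj^{-b}.$$
The boundedly many other eigenvalues of $T$ are at most $\kappa$. Assumption 4 follows.

   For $\iota=0$, the counterfactual feature is the constant $\mathbb E(\alpha_0\phi)$. At any ridge level $t>0$, the counterfactual effective dimension is therefore
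$$\sum_j\frac{\eta_j}{\eta_j+t}\{\mathbb E(\alpha_0\varphi_j)\}^2\leq\|\alpha_0\|_2^2\lesssim1.$$

5. **Testing.** Flipping $\tau_i$ moves mass $\delta\epsilon/(4N)$ between two atoms, each of mass at least $\epsilon/(16N)$. The chi-square divergence for one observation is at most $2\delta^2\epsilon/N=1/(2n)$. The Kullback-Leibler divergence for the sample is thus at most $1/2$. By Pinsker's inequality, so is the total variation distance.

   Draw $\tau$ uniformly. Any guess of $\tau_i$ is then wrong with probability at least $1/4$. The number of wrong guesses has mean at least $N/4$ and never exceeds $N$, so it is at least $N/8$ with probability at least $1/7$. Since $1/7-1/50>1/10$, this event has probability at least $1/10$ under some good $\tau$.

6. **Collecting results.** Guess $\tau_i$ by rounding $\hat\alpha$, at the atom of mass $p_i$, to the nearer of the two possible values of $\alpha_0$. These differ by at least $4A\delta$. Each wrong guess adds at least $(2A\delta)^2\epsilon/(16N)$ to $\mathcal R(\hat\alpha)$. With $N/8$ wrong guesses,
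$$\mathcal R(\hat\alpha)\geq A^2\delta^2\epsilon/32\geq\lambda^c/256.\qquad∎$$

### B.3 Comparisons

*Proof of (2).* Repeat the proof of Proposition 2 with $g\equiv1$, with $\gamma_0$ in place of $\alpha_0$, and with $\xi=\{Y-f_\lambda(W)\}\phi(W)$. If the conditional variance is at most $\bar\sigma^2$, then $\mathbb E\|G\xi\|_H^2\leq\bar\sigma^2\mathcal N(\lambda)+L\mathcal A_g$, where $L=\kappa/\lambda$. Take $\lambda=\max\{n^{-b/(bc+1)},\ln^2n/n\}$. Then $\mathbb P(\mathcal E)\to1$, and the expected error on $\mathcal E$ is $\lesssim\lambda^c$. ∎

*Proof of Corollary 1.* For $q=2$, we have $\zeta=1-c$ and $u\in[0,1]$, with $F(0)=c+1/b$ and $F(1)=1$. If $1-c\geq1/b_0$, then $F$ is nondecreasing and $\Gamma=1$. Otherwise
$$\Gamma=F(u_*)=1+(1-u_*)\{1/b_0-(1-c)\}>1,$$
which gives the stated formulas. This exceeds $F(0)$ exactly when $u_*>0$ and $\zeta>0$, that is, when $b>b_0$ and $c<1$. The exponent in (2) is $c/\max\{F(0),1\}$. ∎

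*Proof of Theorem 1 and Corollary 2.* Both follow from Theorems 2 and 3. For $q=2$ and $b_0=1$, Corollary 1 gives $\Gamma_0=1+c/b$. ∎

*Proof of Proposition 1.* Let $r^2=n^{c-1}$. Give $X$ mass $n^{-c}/2$ at $(0,r,0)$, mass $1/(2n)$ at $(0,1,1)$, and the rest at $(1,0,0)$. With $\pi_0\equiv1/2$, the representer is $\pm2$. The kernel has rank six, so Assumption 4 holds for all $(b,b_0)$.

Writing $x^{(j)}$ for coordinates, on the support we have
$$1=x^{(1)}+x^{(3)}+(x^{(2)}-x^{(3)})/r.$$
The first two terms have bounded RKHS norm. By (5), the squared $H^c$ norm of the last term on either arm is at most $(2/r^2)^cn^{-c(1-c)}\leq2$. Assumption 3 follows.

With probability at least $1/2$, the point $(0,1,1)$ is not sampled. Then no function in the span of the features depends on $x^{(3)}$. On the treated arm, such a function takes the values $r\beta$ at $(0,r,0)$ and $\beta$ at $(0,1,1)$, for some $\beta$. The true value at both points is $2$.

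If $r\beta\leq1$, the first point contributes at least $n^{-c}/4$ to the error. Otherwise $\beta-2\geq1/(2r)$ once $r\leq1/4$, and the second point contributes at least $1/(16nr^2)=n^{-c}/16$. ∎
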